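\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand\G{\mathcal{G}}
\newcommand\SC{\mathrm{SC}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\eps{\varepsilon}

\begin{document}

\title{Financing the Social Optimum in the Aspnes Inoculation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Aspnes inoculation game with cost sharing \cite{Collins}, with uniform costs and pure strategies, every social optimum on $n$ nodes can be paid for so that no single node can reduce its cost by more than a factor $\log_2\log_2 n+O(1)$. If the social cost may be $1+\eps$ times the optimum, for small $\eps$, a factor $\log_2\log_2(1/\eps)+O(1)$ suffices. Both bounds are tight in the worst case, including the leading constant. Against coalitions, the optimum can require a factor $\Omega(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

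In the inoculation game of Aspnes, Chang and Yampolskiy \cite{Aspnes}, the players are the $n$ nodes of a connected undirected graph $\G$. A set $I$ of nodes is inoculated, at a price of $C$ each. A virus then starts at a uniformly random node. Unless that node is inoculated, its whole component in $\G-I$ is infected, and each infected node loses $L$.

We multiply all costs by $n/L$. An inoculation then costs $t=nC/L$, and the expected loss of node $i$ is the size $k_i(I)$ of its component in $\G-I$, where $k_i(I)=0$ for $i\in I$. The \emph{social cost} of $I$ is
\[
\SC(I)=t|I|+\sum_i k_i(I)\ .
\]
The sum counts the ordered pairs of nodes that lie in a common component. We write $\OPT$ for the minimum of $\SC$, and call a set attaining it \emph{optimal}.

Collins \cite{Collins} allowed nodes to pay for one another. In his game node $i$ offers $a^i_u\ge0$ toward each node $u$, and $u$ is inoculated when $\sum_i a^i_u\ge t$. If the profile $a$ inoculates $I$, node $i$ has cost
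\[
c_i=\sum_u a^i_u+k_i(I)\ .
\]
The social cost of the profile is $\sum_i c_i$, which equals $\SC(I)$ when no money is wasted. All strategies in this paper are pure.

Collins showed that on a cycle of suitable length the optimum itself can be paid for at an equilibrium. We ask how much of this survives on an arbitrary graph. Call a profile an \emph{$\alpha$-equilibrium} if no node $i$ can bring its cost below $c_i/\alpha$ by changing its own offers. How large must $\alpha$ be before the optimum can be financed? If inoculated nodes must pay for themselves and $C/L$ is fixed, the cycle already needs $\alpha$ of order $\sqrt n$.

With cost sharing, the worst case over graphs with at most $n$ nodes turns out to be
\[
\alpha=(1+o(1))\log\log n\ ,
\]
where all logarithms are to base two. If we accept social cost $(1+\eps)\OPT$, the worst case over all graphs is $(1+o(1))\log\log(1/\eps)$ as $\eps\to0$. The upper bounds are Theorem~\ref{Th:upper}, and the lower bounds, valid for any fixed $C$ and $L$, are Theorem~\ref{Th:lower}. Theorem~\ref{Th:coalition} shows that the optimum can be much less stable when nodes deviate together.

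\section{Approximate Equilibria}

The same question has been studied for other games with arbitrary cost sharing. An optimum can be financed with $\alpha=3$ in connection games \cite{ADTW}, and with $\alpha=2$ in multicut games \cite{ACH}, which are also motivated by infection. For the Aspnes model without cost sharing, the usual subject has been the price of anarchy (see \cite{DPR} and its references); we know of no earlier bounds on approximate equilibria of Collins's game. We will read payments off a flow that is dual to a cut problem, an idea used by Hoefer \cite{Hoefer}. The main work is to find a large flow whose paths cross very few inoculated nodes.

For $u\in I$, let $B_I(u)$ be the component created by de-inoculating $u$ alone. Its only node in $I$ is $u$. For $S\subseteq I$ put
\[
B_I(S)=\bigcup_{u\in S}B_I(u)\ ,\qquad
W_I(S)=\sum_i\max\{|B_I(u)| : u\in S,\ i\in B_I(u)\}\ ,
\]
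where an empty maximum is zero. Say that $I$ is \emph{$\eps$-lean} if
\begin{enumerate}
\item[(a)] $k_i(I)\le t$ for every node $i$;
\item[(b)] $|B_I(S)|^2\ge t|S|$ for every $S\subseteq I$;
\item[(c)] $W_I(S)\ge\eps t|S|$ for every $S\subseteq I$.
\end{enumerate}
For a single node, (b) is essentially the square-root bound that Collins proved at equilibria \cite[Theorem 2]{Collins}. The double logarithm will come from iterating this square root.

\begin{lemma}\label{Lem:lean}
Every optimal set is $(1/n)$-lean. For $0<\eps\le1$, every optimal set has an $\eps$-lean subset of social cost at most $(1+\eps)\OPT$.
\end{lemma}
\begin{proof}
Let $I_0$ be optimal. Inoculating a further node $i$ costs $t$ and saves at least $k_i(I_0)$, which gives (a). De-inoculating $S$ saves $t|S|$ and connects only pairs inside $B_{I_0}(S)$, which gives (b). In particular $t\le|B_{I_0}(u)|^2\le n|B_{I_0}(u)|$. So the terms $i\in S$ of $W_{I_0}(S)$ already give (c) with $1/n$ in place of $\eps$.

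For the second claim we remove nodes one at a time, writing $B_s,W_s$ for $B_{I_s},W_{I_s}$. While $I_s$ violates (c), choose $S_s\subseteq I_s$ maximizing $\eps t|S|-W_s(S)$, pick any $u_s\in S_s$, and let $I_{s+1}=I_s\setminus\{u_s\}$. The final set $I$ satisfies (c). It also satisfies (b), since the sets $B_s(u)$ only grow with $s$. By the choice of $S_s$,
\begin{equation}\label{eq:marginal}
W_s(S_s)-W_s(S_s\setminus D)\le\eps t|D|\qquad\text{for all }D\subseteq S_s\ .
\end{equation}
Each node $i$ makes a nonnegative contribution to the left side. Taking $D=\{u_s\}$ and $i=u_s$ shows that the new component $B_s(u_s)$ has size at most $\eps t$. Thus (a) is preserved.

It remains to bound the cost. Let $D_s$ consist of the nodes of $S_s$ that lie in no later $S_{s'}$. Let $Z_s$ consist of the nodes of $B_s(S_s)$ that lie in no later $B_{s'}(S_{s'})$. Consider $i\in Z_s$. Its component does not change after step $s$, so $k_i(I)=k_i(I_{s+1})$. This is either $|B_s(u_s)|$, when $i\in B_s(u_s)$, or $k_i(I_s)$. In both cases it is at most the term of $i$ in $W_s(S_s)$.

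On the other hand, the term of $i$ in $W_s(S_s\setminus D_s)$ is zero. Indeed, any $u\in S_s\setminus D_s$ belongs to a later $S_{s'}$, and $i\in B_s(u)$ would imply $i\in B_{s'}(S_{s'})$. Hence (\ref{eq:marginal}) gives
\[
\sum_{i\in Z_s}k_i(I)\le\eps t|D_s|\ .
\]
The $D_s$ are disjoint subsets of $I_0$, and a node in no $Z_s$ has $k_i(I)=k_i(I_0)$. Therefore $\SC(I)\le\SC(I_0)+\eps t|I_0|\le(1+\eps)\OPT$. \qed
\end{proof}

For the next two lemmas, fix an integer $h\ge2$, put
\[
\eps=2^{-2^h}\ ,\qquad H=h+2\ ,
\]
and let $I$ be $\eps$-lean. We drop the subscript from $B_I$ and $W_I$. A path is \emph{short} if it contains at most $H$ nodes of $I$. Endpoints are counted, and a single node is a path. For $S\subseteq I$, let $R_S(i)$ be the set of nodes reachable from $i$ by a short path avoiding $I\setminus S$.

\begin{lemma}\label{Lem:growth}
For every $S\subseteq I$ we have $\sum_i\min\{t,|R_S(i)|\}\ge t|S|/4$.
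\end{lemma}
\begin{proof}
Let each $u\in S$ divide a load of $t$ among the nodes of $B(u)$, and let $\rho_i$ be the total load on $i$. Choose the division minimizing $\sum_i\rho_i^2$; this is a balanced allocation in the sense of Hajek \cite{Hajek}. Moving a little load to a less loaded node would reduce the sum, so
\begin{equation}\label{eq:balanced}
\text{if $u$ gives positive load to $i$, then $\rho_j\ge\rho_i$ for all $j\in B(u)$.}
\end{equation}
A node $u\in S$ can receive load only from itself. Taking $j=u$ therefore shows that all loads are at most $t$.

Let $S'$ be the set of $u\in S$ with $|B(u)|<\frac{\eps}{2}\min_{j\in B(u)}\rho_j$. Then
\[
W(S')\le\frac{\eps}{2}\sum_i\rho_i=\frac{\eps t|S|}{2}\ ,
\]
so $|S'|\le|S|/2$ by (c). The nodes receiving positive load from $S\setminus S'$ thus carry total load at least $t|S|/2$. It suffices to prove $|R_S(i)|\ge\rho_i/2$ for each such node $i$.

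Suppose $i$ receives positive load from $u\in S\setminus S'$, and put $T_1=B(u)$. By (\ref{eq:balanced}), $|T_1|\ge\eps\rho_i/2$. Given $T_r$, let $U_r$ be the set of nodes giving positive load to $T_r$, and put $T_{r+1}=B(U_r)$. By (\ref{eq:balanced}) and induction, every node of every $T_r$ has load at least $\rho_i$. All the load on $T_r$ comes from $U_r$, so (b) gives
\[
|T_{r+1}|^2\ge t|U_r|\ge\rho_i|T_r|\ .
\]
Thus $|T_{r+1}|/\rho_i$ is at least the square root of $|T_r|/\rho_i$, and
\[
\frac{|T_H|}{\rho_i}\ge\Bigl(\frac{\eps}{2}\Bigr)^{2^{1-H}}=2^{-(2^h+1)/2^{h+1}}\ge\frac12\ .
\]
Each node of $T_H$ is connected to $i$ inside a union of at most $H$ sets $B(v)$ with $v\in S$. Hence $T_H\subseteq R_S(i)$. \qed
\end{proof}

A \emph{flow} is a nonnegative weighting of the directed short paths that obeys three constraints:
\begin{itemize}
\item for each $u\in I$, the paths containing $u$ have total weight at most $t$;
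\item for each ordered pair $(i,j)$, the paths from $i$ to $j$ have total weight at most $1$;
\item for each $i$, the total weight $f_i$ of the paths starting at $i$ is at most $t$.
\end{itemize}

\begin{lemma}\label{Lem:flow}
There is a flow with $H\sum_i f_i\ge t|I|$.
\end{lemma}
\begin{proof}
Let $F$ be the maximum of $\sum_i f_i$. By linear programming duality there are $x_u,y_{ij},z_i\ge0$ with
\[
F=t\sum_{u\in I}x_u+\sum_{i,j}y_{ij}+t\sum_i z_i\ ,
\]
such that $\sum_{u\in P\cap I}x_u+y_{ij}+z_i\ge1$ for each short path $P$ from $i$ to $j$.

For $\theta\in[0,1]$ let $S_\theta=\{u\in I:Hx_u\le\theta\}$. If $j\in R_{S_\theta}(i)$, then $\theta\ge1-z_i-y_{ij}$. Integrating separately over $\theta\ge1-z_i$ and $\theta<1-z_i$, we get
\[
\int_0^1\min\{t,|R_{S_\theta}(i)|\}\,d\theta\le tz_i+\sum_j y_{ij}\ .
\]
Also $\int_0^1|I\setminus S_\theta|\,d\theta\le H\sum_u x_u$. Now write $|I|=|I\setminus S_\theta|+|S_\theta|$, apply Lemma~\ref{Lem:growth} to $S_\theta$, and integrate. This gives
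\[
t|I|\le Ht\sum_u x_u+4\Bigl(t\sum_i z_i+\sum_{i,j}y_{ij}\Bigr)\le HF\ ,
\]
because $H\ge4$. \qed
\end{proof}

\begin{theorem}\label{Th:upper}
For every graph $\G$, all $C,L>0$ and every integer $h\ge2$, there is an $(h+3)$-equilibrium of social cost at most $(1+2^{-2^h})\OPT$. If also $h\ge\log\log n$, then every optimal set is inoculated by some $(h+3)$-equilibrium of social cost exactly $\OPT$.
\end{theorem}
\begin{proof}
Let $\eps=2^{-2^h}$, which is at most $1/n$ when $h\ge\log\log n$. By Lemma~\ref{Lem:lean}, it suffices to finance an arbitrary $\eps$-lean set $I$ without waste at an $(H+1)$-equilibrium.

Take the flow of Lemma~\ref{Lem:flow}, and let $f_i(u)$ be the weight of the paths that start at $i$ and contain $u$. Give node $i$ a budget of $Hf_i$. Begin with the offers $a^i_u=f_i(u)$ for $u\in I$, and no others. These are within budget because the paths are short, and no node receives more than $t$. The budgets total at least $t|I|$, so we can raise offers, within budget, until each $u\in I$ receives exactly $t$. Then
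\[
c_i\le Hf_i+k_i(I)\ .
\]

Suppose $i$ deviates, so that the inoculated set becomes $J$ and its cost becomes $c'$. We claim that $c'\ge\max\{f_i,k_i(I)\}$. If $J\not\subseteq I$, then $i$ has paid for a whole inoculation, so $c'\ge t$. The claim follows from (a) and $f_i\le t$.

If $J\subseteq I$, then $c'\ge k_i(J)\ge k_i(I)$. Moreover, $i$ cannot have lowered its offer toward any node of $J$. Every path from $i$ either meets $J$ or ends in the component of $i$ in $\G-J$, so
\[
f_i\le\sum_{u\in J}f_i(u)+k_i(J)\le c'\ .
\]
This proves the claim, and hence $c_i\le(H+1)c'$. \qed
\end{proof}

\section{Tightness}

A node enclosed by $r$ successive barriers of inoculated nodes can abandon all but the one to which it contributes least. This limits what it can be charged.

\begin{lemma}\label{Lem:layers}
Let $a$ be an $\alpha$-equilibrium that inoculates $I$. Let $Y\subseteq I$, let $i\notin Y$, and let $r\ge1$ be an integer. Suppose at most $b$ nodes can be reached from $i$ by paths in $\G-Y$ containing fewer than $r$ nodes of $I$. Then
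\[
\Bigl(1-\frac{\alpha}{r}\Bigr)c_i\le\alpha\Bigl(b+\sum_{u\in Y}a^i_u\Bigr)\ .
\]
\end{lemma}
\begin{proof}
Let the \emph{depth} of $v$ be the least number of nodes of $I$ on a path from $i$ to $v$ in $\G-Y$. Let $X_s$ be the set of nodes of $I\setminus Y$ of depth $s$. These sets are disjoint, so $i$ pays at most $c_i/r$ toward $X_s$ for some $1\le s\le r$.

Let $i$ withdraw all offers except those toward $X_s\cup Y$. On any path from $i$ in $\G-Y$, the first node of depth at least $s$ belongs to $X_s$. So the new component of $i$ has at most $b$ nodes, and its new cost is at most $c_i/r+\sum_{u\in Y}a^i_u+b$. This must be at least $c_i/\alpha$. \qed
\end{proof}

We therefore want an optimum with many successive barriers, none of which society can spare. To verify the latter we use Shearer's inequality \cite{CGFS} in the following form. Let $\Sigma$ and $\Omega$ be finite sets, and let $\mathcal E$ be a family of subsets of $\Omega$ covering each point exactly $m$ times. Then every $S\subseteq\Sigma^\Omega$ satisfies
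\[
|S|^m\le\prod_{E\in\mathcal E}|S_E|\ ,
\]
where $S_E$ is the set of restrictions to $E$ of members of $S$.

\begin{theorem}\label{Th:lower}
Fix $C,L>0$. For every sufficiently large integer $d$ there is a connected graph with $\log\log n=d+\log d+O(1)$ on which every $(d-2)$-equilibrium has social cost greater than $(1+2^{-8d2^d})\OPT$.
\end{theorem}
\begin{proof}
Let $\Omega=\mathbb F_2^d\setminus\{0\}$ and $N=2^d-1$. By a \emph{hyperplane} we mean the set of nonzero vectors in a subspace of dimension $d-1$. There are $N$ hyperplanes, each with $m=(N-1)/2$ points. Each point lies in $m$ of them, and any $d-1$ of them have a common point. Let $\Sigma$ be an alphabet of size $N^2$, and put $M=N^N$ and $q=M^3$.

For each function $x\in\Sigma^\Omega$ create a node labelled $x$, called a \emph{connector}. For each hyperplane $E$ and each $\varphi\in\Sigma^E$ create a clique of $q$ nodes labelled $\varphi$, called a \emph{block}. Join each connector to all block nodes whose labels are restrictions of its own. There are $M^2$ connectors and $N\cdot N^{2m}=M$ blocks. Together they form the \emph{core}, which has $n_0=M^4+M^2$ nodes.

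Add a node $v_0$ adjacent to every connector, and attach leaves to $v_0$ until $n=\lceil Lq^2/(2C)\rceil$. Then $t=q^2/2+O(1)$ and $n=\Theta(M^6)$, so $\log\log n$ is as stated. Let $I$ consist of $v_0$ and the connectors. Then
\[
\SC(I)=t(M^2+1)+Mq^2+O(n)=\Bigl(\frac12+o(1)\Bigr)M^8\ .
\]

We first show that $\SC(J)\ge\SC(I)+1$ for every $J\ne I$. A nonempty set $S$ of connectors is adjacent to $A=\sum_E|S_E|\ge N$ blocks. Shearer's inequality and the inequality of arithmetic and geometric means give $A\ge N|S|^{m/N}$. Since $|S|\le N^{2N}$, it follows that
\begin{equation}\label{eq:expand}
A^2\ge N^2|S|^{1-1/N}\ge|S|\ .
\end{equation}
Suppose $\SC(J)<\SC(I)+1$. Then $|J|\le2M^2<q$, so every block has a node outside $J$. Also $v_0\in J$, since otherwise its component would cost $\Omega(M^{12})$.

De-inoculate the nodes of $J\setminus I$ one at a time. A leaf becomes a component by itself. A block node has the same closed neighborhood as an uninoculated node of its block, so it merely enlarges one component of the core by one node. Each step thus lowers the social cost by at least $t-2n_0\ge1$.

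Next inoculate the missing connectors, one component at a time. If a component has $s\ge1$ connectors and $A$ blocks, then by (\ref{eq:expand}) this lowers the social cost by at least
\[
q^2A(A-1)-ts\ge\bigl(q^2(1-1/N)-t\bigr)s\ge1\ .
\]
We have now reached $I$. Since $\SC(J)<\SC(I)+1$, no step can have taken place, and $J=I$.

Now suppose that a $(d-2)$-equilibrium has social cost at most $(1+2^{-8d2^d})\OPT$. Since $2^{-8d2^d}\le M^{-8}$, this is less than $\OPT+1$. So the profile inoculates $I$, and less than $t+1$ is offered toward $v_0$.

Apply Lemma~\ref{Lem:layers} with $Y=\{v_0\}$ and $r=d-1$. A path in the core with at most $d-2$ connectors meets at most $d-1$ blocks. Their hyperplanes share a point, and at this point all labels along the path are defined and equal. At most $n_0/N^2$ core nodes have a prescribed value at a prescribed point. As there are $N$ points, we may take $b=n_0/N$ for every core node. For a leaf we take $b=1$. Finally $c_{v_0}\le(d-2)a^{v_0}_{v_0}$, since $v_0$ could withdraw all its other offers. Adding these bounds gives
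\[
\sum_i c_i\le d^2\Bigl(\frac{n_0^2}{N}+n+t+1\Bigr)=O\Bigl(\frac{d^2M^8}{2^d}\Bigr)=o(M^8)\ .
\]
This contradicts $\sum_i c_i\ge\SC(I)$. \qed
\end{proof}

Take the largest $d$ whose graph has at most $n$ nodes. Theorems~\ref{Th:upper} and~\ref{Th:lower} then place the worst-case factor for the optimum between $\log\log n-\log\log\log n-O(1)$ and $\lceil\log\log n\rceil+3$ for large $n$. Taking instead the largest $d$ with $2^{-8d2^d}\ge\eps$ gives the same bounds for social cost $(1+\eps)\OPT$, with $1/\eps$ in place of $n$.

Collins observed that exact equilibria are \emph{local}: node $i$ pays toward $u$ only if $i\in B_I(u)$. The payments in Theorem~\ref{Th:upper} need not be local, and this is unavoidable. Take a local $\alpha$-equilibrium of social cost $\OPT$ on the graph above, and let a core node withdraw every offer except the one toward $v_0$. Each label in its new component agrees with its own on the intersection of some two hyperplanes, which has at least $(N-3)/4$ points. That component therefore has at most $N^{2-(N-3)/2}n_0\le M^{-1/3}n_0$ nodes. Summing as before gives $\OPT\le\alpha(M^{-1/3}n_0^2+n+t)$, so $\alpha=\Omega(n^{1/18})$.

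\section{Coalitions}

Following \cite{Hoefer}, call a profile an \emph{$\alpha$-strong equilibrium} if no nonempty set of nodes can change its offers so that every member $i$ has cost below $c_i/\alpha$. A coalition can afford inoculations that no member would buy alone, and as a result Theorem~\ref{Th:upper} does not extend to this notion.

We use the Ramanujan graphs of Marcus, Spielman and Srivastava \cite{MSS}, obtained by repeated $2$-lifts of $K_{D,D}$. For all $D\ge3$ and $\ell\ge1$, there is a simple $D$-regular graph $\Gamma$ on $M=2^\ell D$ vertices whose second largest eigenvalue is at most $2\sqrt{D-1}$. Such a graph is connected. Evaluating its adjacency form on the indicator vector of a vertex set $U$ shows that the number of edges inside $U$ is at most
\begin{equation}\label{eq:mixing}
\sqrt D\,|U|+\frac{D|U|^2}{2M}\ .
\end{equation}

\begin{theorem}\label{Th:coalition}
Fix $C,L>0$. There are arbitrarily large connected graphs on which every $\alpha$-strong equilibrium of social cost $\OPT$ has $\alpha=\Omega(\log n/\log\log n)$.
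\end{theorem}
\begin{proof}
Let $r$ be a large integer, and put $D=r^2$, $w=4r$, $p=r^{6r}$ and $q=r^{9r}$. Replace each vertex $v$ of $\Gamma$ by a \emph{gadget} consisting of two disjoint cliques, $P_v$ with $p$ nodes and $Q_v$ with $q$ nodes. Join $w$ nodes of $Q_v$, its \emph{gates}, to all of $P_v$. Replace each edge $vv'$ by a connector node adjacent to all of $P_v\cup P_{v'}$.

Thus $n=M(p+q+D/2)$. Increasing $\ell$ by one doubles $t=nC/L$, and $t=O(Dq)$ when $\ell=1$. So we can choose $\ell$ with
\[
wt\le q^2\le2wt\ .
\]
Then $n=\Theta(q^2/r)$, and so $r=\Theta(\log n/\log\log n)$.

We first show that the set $I$ of connectors is the only optimal set. Let $J\ne I$ contain $j_v$ nodes of gadget $v$. If $j_v\ge1$, the number of connected ordered pairs within that gadget is at least
\[
q^2-2qj_v\ge(p+q)^2-5pq\,j_v\ge(p+q)^2-tj_v/2\ .
\]
If $j_v=0$ it is exactly $(p+q)^2$. Let $\Pi$ count the ordered pairs of nodes from different gadgets that are connected in $\G-J$. Regard $S=I\setminus J$ as a set of edges of $\Gamma$. Then
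\begin{equation}\label{eq:compare}
\SC(J)-\SC(I)\ge\frac t2\sum_v j_v+\Pi-t|S|\ .
\end{equation}
This is positive if $S$ is empty, so suppose it is not. If $j_v\ge p/2$, the term $tj_v/2$ exceeds $Dt$ and outweighs all edges of $S$ at $v$. Discard these vertices and their edges.

Consider a component formed by the remaining edges of $S$, with vertex set $U$, where $|U|\ge2$. Suppose $A$ of its vertices have $j_v<w$, so that each of these has an uninoculated gate. A single component of $\G-J$ then contains at least half of $P_v$ for each $v\in U$, and at least half of $Q_v$ for each of those $A$ vertices. So $U$ contributes to the first two terms on the right of (\ref{eq:compare}) at least
\begin{align*}
\frac{(|U|-A)wt}{2}+\frac{A(A-1)q^2}{4}+\frac{|U|(|U|-1)p^2}{4}
&\ge\frac{(|U|-1)wt}{2}+\frac{|U|^2p^2}{8}\\
&>t\Bigl(r|U|+\frac{D|U|^2}{2M}\Bigr)\ .
\end{align*}
Here we used $q^2\ge wt$ and $tD/M=O(qr^2)=o(p^2)$. By (\ref{eq:mixing}), this outweighs all edges inside $U$. Hence $\SC(J)>\SC(I)$.

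Now suppose that an $\alpha$-strong equilibrium inoculates $I$, with $\alpha=r/25$. We claim that for each $v$,
\[
\sum_{i\in Q_v}c_i\le\alpha(wt+q^2)\ .
\]
Otherwise the positive numbers among $c_i/\alpha-q$, for $i\in Q_v$, add up to more than $wt$. The corresponding nodes could withdraw all their offers and buy the $w$ gates, sharing the price in proportion to those numbers. Each would have expected loss at most $q$, and hence cost below $c_i/\alpha$. This proves the claim. The cliques $Q_v$ together therefore bear at most $3\alpha wtM=\frac{12}{25}DtM$.

There are at most $2pM$ other nodes. From any of them, paths with fewer than $r$ connectors stay within at most $D^r$ gadgets and their adjacent connectors. Lemma~\ref{Lem:layers}, with $Y=\emptyset$ and $b=2qD^r$, bounds the cost of each such node by $rqD^r$. Their total cost is at most $2Mr^{17r+1}$, which is $o(tM)$ because $t\ge r^{18r-1}/8$.

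So $\sum_i c_i<DtM/2=t|I|$, and the connectors are not paid for. This contradiction shows that the optimum requires $\alpha>r/25$. \qed
\end{proof}

\end{document}
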